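# Memory Bounds for the COSEM-ML and COSEM-MAP Algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Ordered subsets are the usual means of speeding up statistical reconstruction in emission tomography. The OS-EM algorithm [1] keeps only the current image, but it need not converge. The COSEM-ML and COSEM-MAP algorithms [2, 3], studied by Rangarajan, Khurd, Hsiao and Gindi in [4], are incremental EM methods [5, 6] designed to converge without a relaxation schedule. They pay for this in storage. The book-keeping scheme of [4] adds the new contribution of a subset to a running sum and subtracts the old one. With $L$ subsets, this requires a table of $L$ images.

The known ways to shrink the table change the iteration. One may group the data into a few pages [7], or interleave full passes, as in low-memory Finito/MISO [8] and variance-reduced EM [9]. Alternatively, the running sum can be treated as a sliding-window sum. For an arbitrary stream and a long window, maintaining such a sum to relative precision $\varepsilon$ takes storage of order at least $1/\varepsilon$ [10].

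In this report we ask how much memory the COSEM iteration itself needs. Each sub-iteration may read only its own subset, and the running sum must be correct to relative precision $\varepsilon$ in every voxel at every sub-iteration. To our knowledge this question is new. Put

$$\ell(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

We call a problem regular if each voxel changes by a bounded factor per pass and the subsets have bounded imbalance (Sec. 2.2). On regular problems, for COSEM-ML with memory that depends continuously on the data, the answer is of order $\min\{L,\ell(\varepsilon)\}$ images. In detail:

1. For arbitrary subsets, $O(\log(1/\varepsilon))$ images suffice for COSEM-ML if each voxel changes by a bounded factor per pass. With no assumption, the bound is multiplied by the logarithm of the dynamic range of the table (Sec. 4).
2. For regular problems, $(2+o(1))\ell(\varepsilon)$ images suffice, whatever $L$ is. This also holds for COSEM-MAP if its images stay between two positive bounds (Sec. 5).
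3. Every continuous implementation of COSEM-ML for regular problems with $N$ voxels needs at least $(N-2)\big(\min\{L,(1-o(1))\ell(\varepsilon)\}-2\big)$ real numbers. A corresponding bound on bits needs no continuity (Sec. 6).

The upper bounds assume exact arithmetic. They use no extra passes through the data, but they project several images through each subset. In Sec. 7 we show that precision $\varepsilon$ costs COSEM-ML only $O(\varepsilon)$ in long-run average log-likelihood per count.

## 2 Statement of the Problem

Inequalities between vectors are componentwise. The system matrix $H\ge0$ has $N$ columns, the counts are $g_i\ge0$, and the bins are partitioned into $S_1,\dots,S_L$. Terms with $g_i=0$ are omitted from sums weighted by $g_i$. Every bin with a positive count sees some voxel, and every voxel is seen by such a bin. Except in Sec. 5.3, we absorb the sensitivities $D_j=\sum_iH_{ij}$ into the image, so that $D_j=1$.

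| Variable | Notation |
|---|---|
| Image after subset $l$ of pass $k$ | $f^{(k,l)}$ |
| Table entry written at that step | $b^{(k,l)}$ |
| Sum of the first $l$ entries of pass $k$ | $P^{(k,l)}$ |
| Running sum | $B^{(k,l)}$ |
| Running sum at the start of pass $k$ (anchor) | $a^{(k)}$ |
| Regularity constants | $\rho,\ \kappa$ |
| Replay depth | $d$ |

Table 1: Notation

### 2.1 Runs and their precision

The complete data of subset $l$, summed over its bins, are

$$T_l(f)_j=\sum_{i\in S_l}g_i\frac{H_{ij}f_j}{(Hf)_i}.$$

Directly from this formula, for positive images,

$$\alpha f\le f'\le\alpha' f\quad\Longrightarrow\quad \frac{\alpha}{\alpha'}\,T_l(f)\le T_l(f')\le\frac{\alpha'}{\alpha}\,T_l(f). \tag{1}$$

We identify the index $(k,L)$ with $(k+1,0)$. Pass $0$ fills the table, so we put $f^{(0,l)}=B^{(0,l)}=a^{(0)}=f^{\rm init}>0$ for $0\le l<L$. Any sequence of positive images defines

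$$b^{(k,l)}=T_l(f^{(k,l-1)}),\qquad P^{(k,l)}=\sum_{s=1}^{l}b^{(k,s)},\qquad a^{(k+1)}=P^{(k,L)},$$

where the partial sums restart in each pass from $P^{(k,0)}=0$. The running sum is

$$B^{(k,l)}=a^{(k)}+P^{(k,l)}-P^{(k-1,l)},\qquad k\ge1, \tag{2}$$

which is the sum of the latest $L$ entries. For $0\le\varepsilon\le1/8$, we call the sequence an **$\varepsilon$-run** if

$$|f^{(k,l)}-B^{(k,l)}|\le\varepsilon B^{(k,l)}\qquad\text{for all }k,l. \tag{3}$$

The $0$-run is COSEM-ML as stated in [4], up to a cyclic relabeling of the subsets. Condition (3) is a backward error bound. It describes a program that keeps the whole table and rounds each image to relative precision $\varepsilon$.

An **implementation** carries a memory state from one sub-iteration to the next. At step $(k,l)$ it reads the counts in $S_l$, updates the state, and outputs $f^{(k,l)}$ as a function of the new state. It may use $H$, the partition, $f^{\rm init}$ and the indices $(k,l)$ free of charge.

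### 2.2 Regular problems

We use two conditions on a run.

**(R1)** For all $k,l$, both $B^{(k,l)}$ and $B^{(k+1,l)}$ lie in the box $\mathcal B_k=[a^{(k)}/\rho,\ \rho a^{(k)}]$.

**(R2)** There are $\pi_l\ge0$ with $\sum_l\pi_l\le\kappa$ such that $b^{(k,l)}\le\pi_l\,a^{(k)}$ for all $k,l$.

A problem is **$(\rho,\kappa)$-regular** at precision $\varepsilon$ if all its $\varepsilon$-runs satisfy both. The constants are close to $1$ when the image changes slowly and each subset supplies the same share of every voxel.

A finite initial piece of an $\varepsilon$-run extends to an $\varepsilon$-run by exact steps. When we prove (3) at $(k,l)$ by induction, we may therefore use the assumed conditions for all $a$, $b$ and $B$ up to that step, since these depend only on earlier images.

**Lemma 1.** *Let $A\ge1$. Suppose that along an $\varepsilon$-run, for all $k,l,j$,*

$$0\le\mu_{lj}\le b_j^{(k,l)}/f_j^{(k,l-1)}\le\mu'_{lj},\qquad \sum_l\mu_{lj}\ge1/A,\qquad \sum_l\mu'_{lj}\le A.$$

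*Then (R1) holds with $\rho=(4A^2e^{2A})^4$, and (R2) holds with $\pi_l=2\rho\max_j\mu'_{lj}$.*

*Proof.* Fix $j$, number the steps by $t=kL+l$, and extend $\mu,\mu'$ periodically. The sequence $B_t$ is constant for $t<L$. Also $B_L\le AB_{L-1}$, and $B_{t+1}\le(1+2\mu'_{t+1})B_t$ for $t\ge L$. Hence $B_t\le\gamma B_s$ for $s\le t\le s+L$, where $\gamma=Ae^{2A}$.

Call a pair $s<t\le s+L$ short if $\mu_{s+2}+\dots+\mu_t\le\frac12\sum_l\mu_l$. For such a pair with $t\ge L$, the sum $B_t$ contains the entries numbered $r=t-L+1,\dots,s+1$. Their $\mu_r$ add up to at least $1/(2A)$, and $f_{r-1}\ge B_{r-1}/2\ge B_s/(2\gamma)$. Thus $B_t\ge B_s/(4A\gamma)$, which is trivially true for $t<L$.

If $(s,t)$ is not short, take the largest $t'<t$ for which $(s,t')$ is short. Then $(t',t)$ is short too. So at most four short pairs span $2L$ steps, which proves (R1). Condition (R2) follows from $f^{(k,l-1)}\le2\rho a^{(k)}$. ∎

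For example, suppose the ratios $g_i/(Hf)_i$ stay in $[1/A,A]$. Then $\rho$ depends only on $A$, and we may take $\kappa=2\rho A\sum_l\max_j\sum_{i\in S_l}H_{ij}$. The sum over $l$ equals $1$ under the subset balance condition of [1].

## 3 The Replay Algorithm

The closest earlier method is that of Latafat, Themelis, Ahookhosh and Patrinos [8, Algorithm 2]. After a full update all table entries come from one stored point, so each can be recomputed once. Our construction differs in three ways. (i) The recomputation is nested, so no full updates are needed after initialization. (ii) The nesting is cut off at a fixed depth. (iii) The result is the original cyclic iteration, to a precision that we bound. Recomputing from checkpoints is itself a familiar idea [11].

### 3.1 The recursion

By (2), pass $k$ needs the partial sums of pass $k-1$. We can regenerate them by running pass $k-1$ again alongside pass $k$, since both read the same subset at the same moment. That copy needs pass $k-2$, and so on. We keep $d$ copies, indexed by $\max(0,k-d+1)\le m\le k$, with images

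$$\hat f^{(0,l)}=a^{(0)},\qquad \hat f^{(m,l)}=a^{(m)}+\hat P^{(m,l)}-\hat P^{(m-1,l)}\quad(m\ge1), \tag{4}$$

for $0\le l<L$. The hatted quantities are computed afresh in each pass.

There are two versions. **Clipped replay** clips each component of (4) to the box $\mathcal B_m$. **Marked replay** does not clip. Instead, for each pass $m$ and voxel $j$, it records the true value $P_j^{(m,c)}$ at a few indices $c$, called marks.

- **The Replay Algorithm of depth $d$**
- Initialize $a^{(0)}=f^{\rm init}$.
- **Begin** *k-loop* $[k\in\{0,1,\dots\}]$
  - Set $\hat P^{(m,0)}=0$ for $\max(0,k-d)\le m\le k$.
  - **Begin** *l-loop* $[l\in\{1,\dots,L\}]$
    - For each copy $m$, set $\hat P^{(m,l)}=\hat P^{(m,l-1)}+T_l(\hat f^{(m,l-1)})$.
    - If $k\ge d$, set $\hat P^{(k-d,l)}=\hat P^{(k-d,l-1)}$.
    - Marked version only: for $\max(0,k-d)\le m<k$, overwrite $\hat P_j^{(m,l)}$ by $P_j^{(m,l)}$ wherever $l$ is a mark. Then update the marks of pass $k$.
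  - **End** *l-loop*
  - Set $a^{(k+1)}=\hat P^{(k,L)}$ and discard what the next pass will not use.
- **End** *k-loop*

The output is $f^{(k,l)}=\hat f^{(k,l)}$ for $0\le l<L$. Hence $\hat P^{(k,l)}=P^{(k,l)}$ during pass $k$, and all anchors are exact.

### 3.2 Choice of the marks

Let $\eta=1/18$, and choose a parameter $\rho\in[1,\infty]$. Fix a pass $m$ and a voxel $j$. Write $P_l=P_j^{(m,l)}$ and $\phi=\eta a_j^{(m)}/\rho$. We build two lists as the pass proceeds. Both start as $\{0\}$, and $c$ denotes the last element of the list concerned.

- **First list.** Append $l$ if $P_l-P_c>\max\{\phi,\eta P_c\}$.
- **Second list.** Append $l$ if $P_l-P_c>\phi$. After appending, repeatedly delete the middle one of three consecutive elements $c_1<c_2<c_3$ with $P_{c_3}-P_{c_1}\le\eta(P_l-P_{c_3})$, until no such triple remains.

The marks are the union of the two lists. The second list is a sliding-window histogram in the manner of [10, 12], used here only at the fixed precision $\eta$.

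**Lemma 2.** *If $c$ is the last mark not exceeding $l$, then*

$$P_l-P_c\le\max\big\{\phi,\ \eta\min(P_l,\,P_L-P_l)\big\}. \tag{5}$$

*Let $\psi$ be the larger of $\phi$ and the smallest positive increment $P_l-P_{l-1}$. The lists never hold more than $O(\log(2+P_L/\psi))$ elements.*

*Proof.* The first list gives $P_l-P_c\le\max\{\phi,\eta P_l\}$.

Now let $c$ be the last element of the second list not exceeding $l$. If $c$ is its final element, or if nothing was ever appended between $c$ and its successor $c'$, then $P_l-P_c\le\phi$. Otherwise $c$ and $c'$ became neighbors through a deletion, and

$$P_l-P_c\le P_{c'}-P_c\le\eta(P_L-P_{c'})\le\eta(P_L-P_l).$$

Passing to the union can only decrease $P_l-P_c$. This proves (5).

Consecutive elements of either list differ in value by at least $\psi$. Along the first list, $P_c$ grows by a factor of more than $1+\eta$ per element. Reading the pruned second list backwards from its last element $l$, the quantity $P_l-P_c$ grows by such a factor every two elements. This gives the count. ∎

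## 4 Accuracy Proof for Marked Replay

Here we make no assumption on the balance or order of the subsets.

**Theorem 1.** *Let $d\ge1$ and $\varepsilon=2^{-d-2}$.*

*(a) For every problem, marked replay with $\rho=\infty$ produces an $\varepsilon$-run. It stores $O(d\log 2Q)$ numbers per voxel, where $Q$ is the supremum of $a_j^{(k+1)}/b_j^{(k,l)}$ over the positive entries of that run.*

*(b) If all $\varepsilon$-runs satisfy (R1) with a finite $\rho$, then marked replay with that $\rho$ produces an $\varepsilon$-run and stores $O(d\log2\rho)$ numbers per voxel.*

*The implied constants are absolute.*

### 4.1 The mass since the last mark

For a completed pass $m$, write $U_j^{(m,l)}$ for the left side of (5). By (2), we have $B^{(m,l)}\ge P^{(m,l)}$ for $m\ge1$, and $B^{(m+1,l)}\ge P^{(m,L)}-P^{(m,l)}$ for $m\ge0$. In case (a), $\phi=0$. In case (b), (R1) bounds $\phi$ by $\eta$ times either running sum. So in both cases

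$$U^{(m,l)}\le\eta B^{(m,l)}\quad(m\ge1),\qquad U^{(m,l)}\le\eta B^{(m+1,l)}\quad(m\ge0). \tag{6}$$

### 4.2 The error bound halves from one copy to the next

Put $\delta_n=2^n\varepsilon$, so that $\delta_{d-1}=1/8$. We prove by induction on $(k,l)$ that every copy $m$ in pass $k$ satisfies

$$|\hat f^{(m,l)}-B^{(m,l)}|\le\delta_{k-m}B^{(m,l)}. \tag{7}$$

This implies that all images are positive. The case $m=k$ is (3).

The left side of (7) vanishes if $l=0$ or $m=0$. Let $l\ge1$, take a copy $m<k$, and write $\delta=\delta_{k-m}$. For $s\le l$, both $\hat f^{(m,s-1)}$ and the earlier output $f^{(m,s-1)}$ are within relative error $\delta$ of $B^{(m,s-1)}$. By (1),

$$|T_s(\hat f^{(m,s-1)})-b^{(m,s)}|\le\Big[\Big(\frac{1+\delta}{1-\delta}\Big)^2-1\Big]b^{(m,s)}\le6\delta\,b^{(m,s)}.$$

Summing from the last mark in each voxel gives

$$|\hat P^{(m,l)}-P^{(m,l)}|\le6\delta_{k-m}U^{(m,l)}. \tag{8}$$

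This also holds for $m=k-d$, because the error there equals $U^{(m,l)}$ and $6\delta_d>1$. For $m=k$ the error is zero.

Subtract (2) from (4), and use (6) and (8). With $n=k-m$,

$$|\hat f^{(m,l)}-B^{(m,l)}|\le\eta(6\delta_n+6\delta_{n+1})B^{(m,l)}=\delta_nB^{(m,l)}.$$

This proves (7).

### 4.3 The storage

We keep $O(d)$ images and the marks of $d+1$ passes. In Lemma 2, $P_L/\psi$ is at most $Q$ in case (a), and at most $18\rho^2$ in case (b). This proves Theorem 1. ∎

## 5 Accuracy Proof for Clipped Replay

Under (R2) the marks are unnecessary, and the error decays factorially with the depth.

**Theorem 2.** *Let the problem be $(\rho,\kappa)$-regular at precision $\varepsilon$, and put $\Lambda=2\kappa\rho^6$. If*

$$\rho\,e^{\Lambda}\frac{\Lambda^d}{d!}\le\varepsilon, \tag{9}$$

*then clipped replay of depth $d$ produces an $\varepsilon$-run. It stores $2d$ images, which depend continuously on the counts.*

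For fixed $\rho,\kappa$, the least $d$ satisfying (9) is $(1+o(1))\ell(\varepsilon)$. At the limiting values $\rho=\kappa=1$, the left side is about $2\cdot10^{-7}$ for $d=15$ and $2\cdot10^{-16}$ for $d=24$.

The stored images are $d$ anchors and $d$ partial sums, since $\hat P^{(k-d,l)}=0$ in this version. Continuity is clear. It remains to prove (3) at $(k,l)$, assuming it at all earlier steps.

### 5.1 A Lipschitz bound for each subset

Write $\|x\|_m=\max_j|x_j|/a_j^{(m)}$. Let $m<k$ and $f,f'\in\mathcal B_m$. The output $f^{(m,s-1)}$ also lies in $\mathcal B_m$, so (1) and (R2) give

$$\|T_s(f)\|_m\le\rho^4\pi_s. \tag{10}$$

Moreover $|\log(f_j/f'_j)|\le\rho\|f-f'\|_m$. By (1), the logarithms of the nonzero components of $T_s(f)$ and $T_s(f')$ differ by at most twice this bound. Since $|x-y|\le\max(x,y)\,|\log(x/y)|$, we obtain

$$\|T_s(f)-T_s(f')\|_m\le2\rho^5\pi_s\|f-f'\|_m. \tag{11}$$

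### 5.2 Comparison of successive depths

Given the anchors, define $P_{[0]}^{(m,s)}=0$ and, for $n\ge1$,

$$f_{[n]}^{(m,s)}=\operatorname{clip}_{\mathcal B_m}\big(a^{(m)}+P_{[n]}^{(m,s)}-P_{[n-1]}^{(m-1,s)}\big),\qquad P_{[n]}^{(m,s)}=\sum_{r=1}^{s}T_r\big(f_{[n]}^{(m,r-1)}\big), \tag{12}$$

with $f_{[n]}^{(0,s)}=f^{\rm init}$. In pass $k$, copy $m$ computes exactly these quantities with $n=d-(k-m)$. Each pass is thus first run at depth $d$, and then repeated at depths $d-1,d-2,\dots$. In particular $P^{(m,s)}=P_{[d]}^{(m,s)}$.

Put

$$e_n(s)=\max_{m<k}\ \max_{r\le s}\big\|P_{[n]}^{(m,r)}-P_{[n-1]}^{(m,r)}\big\|_m,\qquad \sigma_s=2\rho^6\sum_{r\le s}\pi_r\le\Lambda .$$

By (10), $e_1(s)\le\sigma_s$. For $n\ge2$, clipping is nonexpansive and $a^{(m-1)}\le\rho a^{(m)}$, so

$$\|f_{[n]}^{(m,s)}-f_{[n-1]}^{(m,s)}\|_m\le e_n(s)+\rho\,e_{n-1}(s).$$

Now (11) gives

$$e_n(s)\le\sum_{r=1}^{s}(\sigma_r-\sigma_{r-1})\big[e_n(r-1)+e_{n-1}(r-1)\big]. \tag{13}$$

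We solve this as in the classical estimate for Picard iteration. The functions $y_n(\sigma)=e^\sigma\sigma^n/n!$ are increasing on $[0,\infty)$, and for $n\ge1$ they satisfy $y_n(0)=0$ and $y_n'=y_n+y_{n-1}$. A left Riemann sum of an increasing function is at most its integral. Induction on $n$ and $s$ therefore gives $e_n(s)\le y_n(\sigma_s)$.

Before clipping, the output at $(k,l)$ differs from $B^{(k,l)}$ by $P_{[d]}^{(k-1,l)}-P_{[d-1]}^{(k-1,l)}$. In absolute value this is at most

$$y_d(\Lambda)\,a^{(k-1)}\le\rho\,y_d(\Lambda)B^{(k,l)}\le\varepsilon B^{(k,l)}.$$

Since $B^{(k,l)}\in\mathcal B_k$, clipping cannot increase the error. This proves Theorem 2. ∎

### 5.3 The MAP case

We now allow general $D_j$. With the quadratic prior, the COSEM-MAP update [4, Eq. (49)] is $f^{(k,l)}=\Psi(B^{(k,l)},f^{(k,l-1)})$. Here $\Psi_j(x,f)$ is the positive root $z$ of

$$D_j+4\beta V_jz-\frac{x_j}{z}=2\beta\sum_{j'}v_{jj'}(f_j+f_{j'}), \tag{14}$$

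where $v_{jj'}\ge0$ are the symmetrized prior weights and $V_j=\sum_{j'}v_{jj'}$.

An $\varepsilon$-run of COSEM-MAP may replace $B^{(k,l)}$ in this update by any $x$ with $|x-B^{(k,l)}|\le\varepsilon B^{(k,l)}$. In pass $0$ we keep $f^{(0,l)}=f^{\rm init}$ and put $B_j^{(0,l)}=a_j^{(0)}=D_jf_j^{\rm init}$ for $l<L$.

**Theorem 3.** *Suppose that all $\varepsilon$-runs of COSEM-MAP satisfy (R1) and (R2), and have all voxel values in a given interval $[F/\Gamma,F]$. Suppose that (9) holds with $\Lambda=2\kappa\rho^2\Gamma^3$. Then an $\varepsilon$-run can be produced with $4d$ stored images.*

*Proof.* Rename the clipped quantity in (12) as $x_{[n]}^{(m,s)}$. For $m\ge1$, obtain $f_{[n]}^{(m,s)}$ by clipping $\Psi(x_{[n]}^{(m,s)},f_{[n]}^{(m,s-1)})$ to $[F/\Gamma,F]$, starting from the stored image $f^{(m,0)}$. The last update of each pass uses the exact anchor. Each copy now holds four images.

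Consider two such image sequences $f,f'$ with the same start. Suppose their inputs satisfy $x'\le(1+\delta)x$ at all steps so far. We claim that $f'\le f+\delta F$.

Assume this for the previous images, and let $z=\Psi_j(x,f)$. If $z\ge F$, clipping proves the claim. Otherwise $z'=z+\delta F\ge(1+\delta)z$, so $x'_j/z'\le x_j/z$. Replacing $(z,x,f)$ by $(z',x',f')$ then raises the left side of (14) by at least $4\beta V_j\delta F$, and the right side by at most that amount. The left side increases in $z$, so $\Psi_j(x',f')\le z'$. Clipping preserves the claimed inequality.

For inputs in $\mathcal B_m$ we may take $\delta=\rho\max\|x-x'\|_m$, with the maximum over the steps so far. By symmetry, $|\log(f_j/f_j')|\le\Gamma\delta$. The argument of Sec. 5.1 now gives

$$\|T_s(f)\|_m\le\Gamma^2\pi_s,\qquad \|T_s(f)-T_s(f')\|_m\le2\rho\Gamma^3\pi_s\max\|x-x'\|_m .$$

Since $e_n$ is nondecreasing, Sec. 5.2 applies with $\sigma_s=2\rho^2\Gamma^3\sum_{r\le s}\pi_r$. Hence $x_{[d]}^{(k,l)}$ is within relative error $\varepsilon$ of $B^{(k,l)}$. The unclipped update therefore continues an $\varepsilon$-run, so by hypothesis the clipping of the output image has no effect. ∎

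## 6 Lower Bound Proof for COSEM-ML

We now show that the factorial rate cannot be improved, however much computation is allowed.

**Theorem 4.** *There are absolute constants $C_0,\rho_0,\kappa_0$ with the following property. Let $N\ge3$, $3\le n\le L$ and $\varepsilon>0$, with $\tau=(C_0n)^n\varepsilon<1$. There is a family of problems with $N$ voxels and $L$ subsets, all $(\rho_0,\kappa_0)$-regular at precision $\varepsilon$, which differ only in the real-valued counts of $S_1$. Any deterministic implementation that produces $\varepsilon$-runs on this family needs*

*(a) at least $(n-2)(N-2)$ real numbers, if its state depends continuously on the counts;*

*(b) at least $(n-2)(N-2)\log_2(1/\tau)$ bits, if it has finitely many states.*

One voxel will decay like a clock and switch on a new part of $S_1$ in each pass. The outputs of a single later pass then reveal what happened in all the earlier ones.

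### 6.1 The family of problems

Put $p=1/(4n)$ and $J=N-2$, and let $\xi>0$ be small. Write the image as $(u,\ \xi v,\ \xi^3x_1,\dots,\xi^3x_J)$, and start from $u=v=x_j=1$. The parameters are $\theta_{ij}\in[0,p]$, for $3\le i\le n$ and $1\le j\le J$.

| Subset | Bins | Forward projection | Count |
|---|---|---|---|
| $S_1$ | one | $u+\xi v/16$ | $1$ |
| $S_1$ | one for each $(i,j)$ | $u+16^iv/4+\xi x_j$ | $\xi^2\theta_{ij}$ |
| $S_l$, $2\le l\le n$ | one | $u+\xi\sum_jx_j$ | $\xi^2p$ |

Table 2: The bins that carry counts

We scale these rows down and add zero-count bins, so that $D_j=1$ and all $L$ subsets are nonempty. Neither operation changes any $T_l$.

Suppose that $u\in[3/4,5/4]$ and $v,x_j\le1$. In the scaled coordinates, up to factors $1+O(\xi)$ whose constants depend only on $n$ and $J$,

$$(T_1)_u=1,\qquad (T_1)_v=\frac{v}{16u},\qquad (T_1)_{x_j}=x_j\sum_i\frac{\theta_{ij}}{u+16^iv/4},\qquad (T_l)_{x_j}=\frac{p\,x_j}{u}, \tag{15}$$

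where $2\le l\le n$. For these $l$ we also have $(T_l)_u\le\xi^2p$ and $(T_l)_v=0$.

For small $\xi$, induction shows that every $\varepsilon$-run stays in this range. Indeed, $B_u=1+O(\xi)$, the voxel $v$ shrinks, and $x_j\le\frac98\cdot\frac43\cdot(\frac14+\frac14)<1$ after pass $0$.

Lemma 1 now applies with $A=32$. For the upper multipliers take $\mu'_1=2$, $\mu'_l=2p$ for $2\le l\le n$, and zero otherwise. For the nonzero lower multipliers take $\mu_1=1/2$ at $u$, $\mu_1=1/32$ at $v$, and $\mu_l=p/2$ for $2\le l\le n$ at each $x_j$. So the family is regular with absolute constants $\rho_0,\kappa_0$.

Fix $\xi$ so small that all the $O(\xi)$ terms are at most $\varepsilon$. From here on, implied constants are absolute. Note that $n\varepsilon$ is small when $C_0$ is large.

We have $u=1+O(\varepsilon)$ throughout, and $v=16^{-k}(1+O(n\varepsilon))$ at the start of pass $k\le n$. Fix $j$, and write $x(k,l)$, $b(k,l)$ and $B(k,l)$ for the scaled values at the voxel $x_j$. For $k\le n$, (15) gives

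$$b(k,1)=\alpha_k\,x(k,0)+O(n\varepsilon),\qquad b(k,l)=p\,x(k,l-1)+O(\varepsilon)\quad(2\le l\le n), \tag{16}$$

where

$$\alpha_k=\sum_{i=3}^n\theta_{ij}\,\omega(k-i),\qquad \omega(t)=\frac1{1+16^{-t}/4}.$$

### 6.2 The state determines the earlier passes

Suppose that $\theta$ and $\theta'$ lead to the same state after step $(n,1)$. Let $\Delta$ denote a difference between the two runs. The subsets $S_2,\dots,S_L$ have the same counts in both problems, so

$$\Delta x(n,l)=0,\qquad 1\le l\le n.$$

From (2), (3) and (16), for $1\le k\le n$ and $2\le l\le n$,

$$\Delta x(k,l)=(1+p)\,\Delta x(k,l-1)-p\,\Delta x(k-1,l-1)+O(\varepsilon). \tag{17}$$

We first solve (17) for $\Delta x(k-1,l-1)$. If $E_r=\max_{1\le l\le n-r}|\Delta x(n-r,l)|$, then $E_0=0$ and $E_{r+1}\le9nE_r+O(n\varepsilon)$. Hence

$$\Delta x(k,1)=O(\delta)\quad(1\le k\le n),\qquad\text{where }\delta=(9n)^{n-1}\varepsilon .$$

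Next we use (17) forwards in $l$. The two runs use the same image in pass $0$, and $(1+2p)^n\le e^{1/2}$. Therefore $\Delta x(k,l)=O(\delta)$ for all $1\le k,l\le n$.

Put $R_k=\sum_{l=2}^nb(k,l)$. By (16), $\Delta R_k=O(\delta)$ for $0\le k\le n$. We have the identities

$$B(k,1)=b(k,1)+R_{k-1},\qquad B(k,0)=b(k-1,1)+R_{k-1}.$$

The first gives $\Delta b(k,1)=O(\delta)$ for $1\le k\le n$. The second then gives $\Delta x(k,0)=O(\delta)$ for $2\le k\le n$. Finally, $x(k,0)\ge\rho_0^{-n}/2$ by (R1). So (16) yields

$$\Delta\alpha_k=O(\rho_0^n\delta),\qquad 2\le k\le n. \tag{18}$$

### 6.3 The earlier passes determine the counts

For $3\le k\le n$ we have $\alpha_k-\alpha_{k-1}=\sum_iW_{ki}\theta_{ij}$, where $W_{ki}=\omega(k-i)-\omega(k-i-1)$. The square matrix $W$ is nonnegative, and its row sums are at most $1$. Its diagonal entries are $\frac45-\frac15=\frac35$. Hence $\|Wz\|_\infty\ge\|z\|_\infty/5$ for every $z$.

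Apply this with (18) for every $j$. For a large enough absolute constant $C_0$, equal states imply

$$\|\theta-\theta'\|_\infty\le p\,(C_0n)^n\varepsilon=p\tau<p. \tag{19}$$

### 6.4 Counting the states

The parameters fill a cube of side $p$ and dimension $K=(n-2)(N-2)$.

The Borsuk–Ulam theorem states that every continuous map from the sphere $S^{K-1}$ to $\mathbb R^{K-1}$ identifies two antipodal points. We use it as in the theory of nonlinear widths [13]. A continuous state with fewer than $K$ components would identify two opposite points on the boundary of the cube. Their distance is $p$, contradicting (19). This proves (a).

For (b), take a grid with $\lceil1/\tau\rceil$ equally spaced points on each edge. Its spacing exceeds $p\tau$, so by (19) all grid points give different states. This proves Theorem 4. ∎

Part (b) also holds for integer counts. Take $\xi$ rational, and multiply the counts and $f^{\rm init}$ by a common denominator.

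The largest $n$ with $(C_0n)^n\varepsilon<1$ is $(1+o(1))\ell(\varepsilon)$. Combining Theorems 2 and 4 with the option of storing the whole table gives the following.

**Corollary.** *Fix $\rho\ge\rho_0$ and $\kappa\ge\kappa_0$, and let $N,L\ge3$. Let $\mathcal M$ be the least number of real numbers with which a continuous implementation can produce $\varepsilon$-runs on all $(\rho,\kappa)$-regular problems of this size. As $\varepsilon\to0$, uniformly in $N$ and $L$,*

$$(N-2)\Big(\min\{L,\,(1-o(1))\ell(\varepsilon)\}-2\Big)\le\mathcal M\le N\min\{L,\,(2+o(1))\ell(\varepsilon)\}.$$

Taking $n=L$ in Theorem 4 also shows that an exact continuous implementation needs $(L-2)(N-2)$ numbers, which is nearly the whole table.

## 7 Approximate Convergence of $\varepsilon$-Runs

In this section we show that (3) preserves the purpose of COSEM-ML. No regularity is assumed, and the ML solution may be nonunique or have zero voxels. Put

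$$E(f)=\sum_jf_j-\sum_ig_i\log(Hf)_i,\qquad G=\sum_ig_i,\qquad \varepsilon'=-\log(1-\varepsilon).$$

By (3), $|\log(f_j^{(k,l)}/B_j^{(k,l)})|\le\varepsilon'$. Both versions of replay output $a^{(k+1)}$ at the end of pass $k$.

**Theorem 5.** *Every $\varepsilon$-run of COSEM-ML satisfies*

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^KE(a^{(k+1)})\le\min_{f\ge0}E(f)+3\varepsilon'G.$$

### 7.1 The change in the complete data objective

For $i\in S_l$, let $\mathcal C^{(k)}_{ij}=g_iH_{ij}f_j^{(k,l-1)}/(Hf^{(k,l-1)})_i$. Put $Z_k=\sum_{ij}|\mathcal C^{(k)}_{ij}-\mathcal C^{(k-1)}_{ij}|$.

Up to a constant, the complete data objective of [4], minimized over $f$, is $\Phi(\mathcal C)=\sum_{ij}\mathcal C_{ij}\log(\mathcal C_{ij}/H_{ij}B_j)$, where $B_j=\sum_i\mathcal C_{ij}$. It is bounded on the feasible set.

Suppose one sub-iteration changes $\mathcal C$ to $\mathcal C'$ using the image $f$. Since $\sum_jB'_j\log(B'_j/B_j)\ge0$ and the row sums are fixed,

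$$\Phi(\mathcal C')-\Phi(\mathcal C)\le-\sum_{ij}\mathcal C_{ij}\log\frac{\mathcal C_{ij}}{\mathcal C'_{ij}}+\sum_{ij}(\mathcal C'_{ij}-\mathcal C_{ij})\log\frac{f_j}{B_j}.$$

Each row changes once per pass. By Pinsker's inequality, the change of $\Phi$ over pass $k$ is at most

$$-\frac{Z_k^2}{2G}+\varepsilon'Z_k .$$

Since $\Phi$ is bounded, averaging and the Cauchy–Schwarz inequality give

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^KZ_k\le2\varepsilon'G. \tag{20}$$

### 7.2 The likelihood accumulated during a pass

Let $Y_k=G-\sum_l\sum_{i\in S_l}g_i\log(Hf^{(k,l-1)})_i$, and write $a=a^{(k+1)}$. Jensen's inequality in each row of $\mathcal C^{(k)}$ gives

$$E(a)\le Y_k+\sum_{l,j}b_j^{(k,l)}\log\frac{f_j^{(k,l-1)}}{a_j}.$$

The logarithm is at most $\varepsilon'+(B_j^{(k,l-1)}-a_j)/a_j$. Also $B_j^{(k,l-1)}-a_j\le\sum_i(\mathcal C_{ij}^{(k-1)}-\mathcal C_{ij}^{(k)})_+$. Since $\sum_lb^{(k,l)}=a$,

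$$E(a^{(k+1)})\le Y_k+\varepsilon'G+Z_k/2. \tag{21}$$

### 7.3 Comparison with an ML solution

Let $f^*$ minimize $E$, so that $\sum_jf_j^*=G$. Fix $j$ with $f_j^*>0$. By optimality, the numbers $r_l=T_l(f^*)_j/f_j^*$ sum to $1$. We omit the indices with $r_l=0$, for which $b_j^{(k,l)}=0$ as well.

Put $h_l^k=\log(b_j^{(k,l)}/r_l)$. Concavity of the logarithm gives

$$\log f_j^{(k,l-1)}\ge-\varepsilon'+\sum_{s<l}r_sh_s^k+\sum_{s\ge l}r_sh_s^{k-1}.$$

Multiply by $r_l$ and sum over $l$. With $X_j^k=\sum_lr_l(r_1+\dots+r_l)h_l^k$, we obtain

$$\sum_lr_l\big(h_l^k-\log f_j^{(k,l-1)}\big)\le\varepsilon'+X_j^k-X_j^{k-1}.$$

By concavity again, the $l$-th term on the left is at least

$$\sum_{i\in S_l}\frac{g_iH_{ij}}{(Hf^*)_i}\log\frac{(Hf^*)_i}{(Hf^{(k,l-1)})_i}.$$

Multiplying by $f_j^*$ and summing over the support of $f^*$ gives

$$Y_k-E(f^*)\le\varepsilon'G+\sum_jf_j^*(X_j^k-X_j^{k-1}). \tag{22}$$

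The $X_j^k$ are bounded above, because $b_j^{(k,l)}\le G$. Averaging (21) and (22) over $k$ and using (20) proves Theorem 5. ∎

## 8 Conclusions

An exact continuous implementation of COSEM-ML that reads one subset at a time needs nearly the whole table. At relative precision $\varepsilon$, on regular problems, it needs on the order of $\min\{L,\ \log(1/\varepsilon)/\log\log(1/\varepsilon)\}$ images, however many passes are run. For large $N$ and $L$ and small $\varepsilon$, our upper and lower bounds differ by a factor of at most $2+o(1)$.

The saving costs $d$ projections and backprojections per sub-iteration, all with the same rows of $H$. It is therefore relevant mainly when there are very many subsets, as with list-mode data. We have not tested the algorithms numerically.

Three questions remain open. We do not know the exact leading constant for regular problems. Without (R2), a factor $\log\log(1/\varepsilon)$ separates Theorem 1(b) from the lower bound. For COSEM-MAP we have proved only an upper bound, and it excludes voxels that tend to zero.

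## References

[1] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Trans. Med. Imag.*, vol. 13, no. 4, pp. 601–609, 1994.

[2] I. T. Hsiao, A. Rangarajan, and G. Gindi, "A provably convergent OS-EM like reconstruction algorithm for emission tomography," in *Proc. SPIE*, vol. 4684, pp. 10–19, 2002.

[3] I. T. Hsiao, A. Rangarajan, and G. Gindi, "A new convergent MAP reconstruction algorithm for emission tomography using ordered subsets and separable surrogates," in *Proc. IEEE Int. Symp. Biomed. Imaging*, pp. 409–412, 2002.

[4] A. Rangarajan, P. Khurd, I.-T. Hsiao, and G. Gindi, "Convergence proofs for the COSEM-ML and COSEM-MAP algorithms," Tech. Rep. MIPL-03-1, Dec. 2003.

[5] R. Neal and G. Hinton, "A view of the EM algorithm that justifies incremental, sparse, and other variants," in *Learning in Graphical Models*, pp. 355–368, Kluwer, 1998.

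[6] S. Ahn, J. A. Fessler, D. Blatt, and A. O. Hero, "Convergent incremental optimization transfer algorithms: Application to tomography," *IEEE Trans. Med. Imag.*, vol. 25, no. 3, pp. 283–296, 2006.

[7] C. Schretter, "Online PET reconstruction from list-mode data," poster, *10th Int. Meeting on Fully Three-Dimensional Image Reconstruction in Radiology and Nuclear Medicine*, 2009.

[8] P. Latafat, A. Themelis, M. Ahookhosh, and P. Patrinos, "Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity," arXiv:2102.10312, 2021.

[9] Ž. Kereta, R. Twyman, S. Arridge, K. Thielemans, and B. Jin, "Stochastic EM methods with variance reduction for penalised PET reconstructions," arXiv:2106.03172, 2021.

[10] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Comput.*, vol. 31, no. 6, pp. 1794–1813, 2002.

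[11] A. Griewank, "Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation," *Optim. Methods Softw.*, vol. 1, pp. 35–54, 1992.

[12] V. Braverman and R. Ostrovsky, "Smooth histograms for sliding windows," in *Proc. IEEE Symp. Foundations of Computer Science*, pp. 283–293, 2007.

[13] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, pp. 469–478, 1989.
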